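# A Parity and Median Law for Serial Compute-Forward Multiple Access on Generic Two-User MIMO Channels at High Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** The serial coding scheme (SCS) for compute-forward multiple access (CFMA) serves a two-user Gaussian MIMO multiple access channel with one lattice codebook per user. Simulations by its authors show that raising the power can make it miss the sum capacity. We ask on which channels it succeeds at high power when its precoders are chosen optimally and its first decoded combination involves both users. We answer this, for the rate expressions of the scheme, on almost every real channel $(H_1,H_2)$ with $t$ antennas per user and $r\le 2t$ receive antennas.

For odd $r$, the scheme succeeds at all large powers if and only if the median eigenvalue of $(H_1H_1^T+H_2H_2^T)^{-1}H_1H_1^T$ is within $1/(2r)$ of $1/2$. It then covers the dominant face except for two end pieces of bounded length. For even $r$, success is decided by a balance condition and an explicit power-free minimization, and the scheme gets only a bounded distance along the face from its corners. For i.i.d. Gaussian channel entries, fixed $r$ and $t\to\infty$, the probability of success tends to one for odd $r$ and to zero for even $r$. On generic channels whose face has unbounded length, the parallel coding scheme with suitable precoders covers the entire face at high power.

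## I. Introduction

A receiver that hears two transmitters can decode one message, subtract it, and decode the other. This reaches the two ends of the dominant face, the part of the capacity region on which the sum rate is maximal. The points in between are usually reached by time sharing, joint decoding or rate splitting [4]. Compute-and-forward [2] offers another route, in which the receiver decodes integer combinations of lattice codewords and then solves for the messages. Zhu and Gastpar [3] called this compute-forward multiple access (CFMA). They proved that it covers the whole face of the scalar Gaussian multiple access channel (MAC) once both signal-to-noise ratios exceed $1+\sqrt2$.

Zhang, Evans and Zhu [1] carried CFMA to multiple antennas. Their serial coding scheme (SCS) spreads one codeword over all antennas of a user. Their parallel coding scheme (PCS) has one codebook per stream. They found that power need not help: on one of their $2\times2$ examples, the SCS achieves the sum capacity at 0, 2 and 4 dB and at none of the higher powers tested. Their precoders were Cholesky factors, which can be replaced by arbitrary rotations of those factors. This raises a question. *Is the failure at high power caused by the precoder or by the scheme, and which feature of the channel decides?*

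The answer comes from a dimension count. To reach the sum capacity at high power, a mismatch matrix between the two precoded channels must have rank at most about $r/2$. When $r$ is odd and each user occupies more than half of the receive dimensions, a rotation lowers this rank to $(r-1)/2$. Water-filling, however, lets the users share at most one dimension on a generic channel. That shared dimension must therefore be the middle one.

### A. Related work

For the scalar MAC, [3] gives a necessary and sufficient condition for CFMA to achieve the sum capacity, and [8] does so under fast fading. Sum-rate optimality of successive computation with single-antenna users is studied in [5], [6].

The closest work is [1] and its earlier version [7]. It gives the SCS rates and a determinant inequality that suffices for the sum capacity. It derives explicit sufficient conditions for single-antenna users and for some structured channels. It poses the optimization over precoders without solving it, and it compares the SCS with the PCS numerically. We are not aware of an earlier high-power characterization, or of a converse valid for all precoders, with $t\ge2$.

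Several of our tools have precedents. The optimality conditions for the input covariances are those of Yu, Rhee, Boyd and Cioffi [9], and bounds on the optimal ranks appear in [10]. Our covariance solution is a spatial analogue of multiuser water-filling, in which Cheng and Verdú [11] assign frequencies to users by thresholding the ratio of their gains. The generalized singular value decomposition plays a similar high-power role for the wiretap channel [12]. Aligning signals for network coding appears in [13], and transmit rotations for structured codes appear in [14].

### B. Paper contributions

"Generic" is defined in Section II and holds for almost every channel. The converses concern the SCS rate expressions of [1], optimized over all their parameters. Achieving the sum capacity always means doing so with a first combination that involves both users.

- We find the optimal input covariances of a generic channel in closed form, up to a relative error $O(1/P)$, where $P$ is the power (Lemma 3).
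- For odd $r$ and every channel whose median eigenvalue lies in the stated window, we construct precoders that achieve the sum capacity above an explicit power (Theorem 1).
- For generic channels outside that window, and for generic channels with even $r$, we show that the SCS gains only a bounded rate over a corner point. This remains true if a small loss in sum rate is allowed (Theorem 2).
- For generic balanced channels with even $r$, we compute the high-power limit of the precoder optimization posed in [1] (Theorem 3). Together these results decide almost every channel (Corollary 1).
- We prove that the PCS, with a free choice of precoders, covers the whole face at high power on every generic channel whose face is unbounded (Theorem 4).

## II. System Model

The channel is $\mathbf y=H_1\mathbf x_1+H_2\mathbf x_2+\mathbf z$. The matrices $H_l\in\mathbb R^{r\times t}$ are fixed, nonzero and known to all terminals, and $\mathbf z\sim\mathcal N(0,I_r)$. User $l$ has input covariance $PK_l$, where $K_l\succeq0$ and $\operatorname{tr}K_l\le1$. Put

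$$\varepsilon=1/P,\qquad S_l=H_lK_lH_l^T,\qquad S=S_1+S_2,\qquad N=\varepsilon I+S .$$

We write $|\cdot|$ for the determinant of a matrix. Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are in decreasing order. The capacity region is the union over $(K_1,K_2)$ of the pentagons

$$R_l\le\tfrac12\log|I+PS_l|,\qquad R_1+R_2\le\tfrac12\log|PN| .$$

The sum capacity is $C_{\rm sum}=\max\frac12\log|PN|$, and maximizing covariances are called *optimal*. The *dominant face* $\mathcal F$ is the set of points of the region with $R_1+R_2=C_{\rm sum}$. Constants in $O(\cdot)$ depend only on the channel.

Let $Q_l=H_lH_l^T$ and $Q=Q_1+Q_2$. We assume $Q\succ0$, which forces $r\le2t$. Otherwise one projects onto the range of $Q$ and replaces $r$ by its rank. Let $q_{\min}$ and $q_{\max}$ be the extreme eigenvalues of $Q$. Since $K_l\preceq I$, we have $S\preceq Q$.

Let $1\ge c_1\ge\dots\ge c_r\ge0$ be the eigenvalues of $Q^{-1}Q_1$, and let $\Lambda=\operatorname{diag}(c_i)$. Choose an invertible $X$ with

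$$Q_1=X\Lambda X^T,\qquad Q_2=X(I-\Lambda)X^T .$$

**Definition 1.** The *shares* of the users are

$$\xi_1=\max_{1\le i\le r}\min\{i,\,rc_i\},\qquad \xi_2=r-\xi_1 .$$

Put $s_l=\lceil\xi_l\rceil$ and $s=\min\{s_1,s_2\}$. The channel is *generic* if every $c_i\in(0,1)$ is a simple eigenvalue and satisfies $rc_i\notin\mathbb Z$.

Non-generic channels lie in the zero set of a nonzero polynomial in the channel entries, so they have measure zero. We have $0<\xi_1<r$, and $\xi_1$ is the unique number satisfying

$$\#\{i:rc_i>\xi_1\}\le\xi_1\le\#\{i:rc_i\ge\xi_1\}. \tag{1}$$

Hence exchanging the users exchanges the shares. Also, $j-1<\xi_1<j$ holds if and only if $j-1<rc_j<j$, and then $\xi_1=rc_j$. Since $s_1+s_2\in\{r,r+1\}$, there are three cases:

- $2s>r$ if and only if $r=2k+1$ and $|c_{k+1}-\frac12|<\frac1{2r}$;
- $2s=r$ if and only if $r=2k$ and $|\xi_1-k|<1$;
- $2s<r$ otherwise.

## III. The CFMA serial coding scheme (SCS)

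### A. Achievable rates with CFMA-SCS

User $l$ applies a precoder $\sqrt P B_l$, where $B_l\in\mathbb R^{t\times t}$ and $B_lB_l^T=K_l$. It scales its lattice by $\beta_l\ne0$. The receiver decodes two combinations with linearly independent coefficient vectors $\mathbf a,\mathbf b\in\mathbb Z^2$. Put $G_l=H_lB_l$, $\tilde a_l=a_l\beta_l$, and

$$M=(\tilde a_1^2+\tilde a_2^2)I_t+P(\tilde a_1G_2-\tilde a_2G_1)^T(\tilde a_1G_2-\tilde a_2G_1),$$

$$r_l(\mathbf a)=\frac12\log\frac{\beta_l^{2t}|PN|}{|M|},\qquad r_l(\mathbf b|\mathbf a)=\frac12\log\frac{\beta_l^{2t}|M|}{\big(\beta_1\beta_2(a_1b_2-a_2b_1)\big)^{2t}} .$$

Theorem 1 of [1] states that if these four numbers are nonnegative, then the following pair is achievable. The rate $R_l$ is the minimum of $r_l(\mathbf a)$ and $r_l(\mathbf b|\mathbf a)$, with the first omitted if $a_l=0$ and the second omitted if $b_l=0$.

We call this an *SCS pair*, and we call it *proper* if $a_1a_2\ne0$. The improper choices amount to successive cancellation, which always reaches a corner of $\mathcal F$. Following [3], we say that the SCS *achieves the sum capacity* if a proper pair has sum $C_{\rm sum}$.

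We often use the following fact: two real matrices of equal size with $AA^T=A'A'^T$ satisfy $A'=AU$ for an orthogonal $U$. In particular, $G_l$ can be any $r\times t$ matrix with $G_lG_l^T=S_l$.

Absorb the signs of $\tilde a_1,\tilde a_2$ into the precoders, and define the weights $w_l=\tilde a_l^2/(\tilde a_1^2+\tilde a_2^2)$. Put

$$D=\sqrt{w_1}\,G_2-\sqrt{w_2}\,G_1,\qquad \Psi=|I_r+PDD^T|,$$

$$\rho_l=\frac12\log\frac{w_l^t|PN|}{\Psi},\qquad \Phi=\frac{\Psi}{(w_1w_2)^{t/2}|PN|^{1/2}} . \tag{2}$$

Then $\rho_1+\rho_2=\frac12\log|PN|-\log\Phi$. Let $\Phi^*(P)$ be the minimum of $\Phi$ over optimal covariances, their precoders, and positive weights with $w_1+w_2=1$. The minimum exists because $\Phi\to\infty$ as $w_1w_2\to0$. The inequality $\Phi\le1$ is the sufficient condition of [1, Theorem 2], with $\gamma^2=w_1/w_2$.

The next lemma adapts the argument of [3, Theorem 3].

**Lemma 1.**

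1. Every SCS pair satisfies $R_1+R_2\le\frac12\log|PN|$, and $R_l\le\rho_l$ whenever $a_l\ne0$.
2. Fix optimal covariances, precoders and positive weights. Every pair with $R_1+R_2=C_{\rm sum}$ and $R_l\le\rho_l$ for $l=1,2$ is a proper SCS pair.

Consequently, the SCS achieves the sum capacity if and only if $\Phi^*(P)\le1$.

*Proof.* We have $|M|=(\tilde a_1^2+\tilde a_2^2)^t\Psi$. So $r_l(\mathbf a)=\rho_l-t\log|a_l|\le\rho_l$ when $a_l\ne0$. By linear independence we may assume $a_1b_2\ne0$, after exchanging the users if necessary. Then

$$R_1+R_2\le r_1(\mathbf a)+r_2(\mathbf b|\mathbf a)=\tfrac12\log|PN|-t\log|a_1b_2-a_2b_1|,$$

which proves part 1.

For part 2, decrease $w_1$ continuously with the precoders fixed. Since $\rho_1\to-\infty$ as $w_1\to0$, we reach weights at which both inequalities $R_l\le\rho_l$ hold and one is an equality. Say $R_2=\rho_2$; the other case is symmetric.

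Take $\mathbf a=(1,1)$, $\mathbf b=(1,0)$ and $\beta_l=\sqrt{w_l}$. The four rates are $\rho_1$, $\rho_2$, $C_{\rm sum}-\rho_2$ and $C_{\rm sum}-\rho_1$. They are nonnegative because $\rho_l\le C_{\rm sum}\le\rho_1+\rho_2$. The resulting pair is $(C_{\rm sum}-\rho_2,\rho_2)=(R_1,R_2)$. ∎

### B. The optimal input covariances

Here we maximize $\log|N|$ and allow $\varepsilon=0$. The first lemma holds at every power and does not need genericity.

**Lemma 2.** Let $(K_1,K_2)$ be optimal. Put $\nu_l=\lambda_1(H_l^TN^{-1}H_l)$, $p=\nu_1/(\nu_1+\nu_2)$ and $\delta=\varepsilon\operatorname{tr}N^{-1}$. Then

$$Q_l\preceq\nu_lN,\qquad Q_lN^{-1}S_l=\nu_lS_l,\qquad \operatorname{tr}(N^{-1}S_l)=\nu_l, \tag{3}$$

$$\nu_1\le\operatorname{rank}S_1\le\#\{i:c_i\ge p\},\qquad \nu_2\le\operatorname{rank}S_2\le\#\{i:c_i\le p\}, \tag{4}$$

$$N\succeq Q/r,\qquad \delta\le\varepsilon r^2/q_{\min},\qquad \xi_l-\delta\le\nu_l\le\xi_l. \tag{5}$$

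*Proof.* By first-order optimality, $K_l$ maximizes $\operatorname{tr}(H_l^TN^{-1}H_lK)$ over feasible $K$. Hence $\operatorname{tr}K_l=1$ and

$$H_l^TN^{-1}H_lK_l=\nu_lK_l . \tag{6}$$

This and the definition of $\nu_l$ give (3). Adding the trace identities gives $\nu_1+\nu_2=r-\delta$. Adding the matrix inequalities gives $Q\preceq(\nu_1+\nu_2)N\preceq rN$, and the bound on $\delta$ follows.

The eigenvalues of $N^{-1}S_l$ lie in $[0,1]$, so $\nu_l\le\operatorname{rank}S_l$. For $z$ in the range of $N^{-1}S_1$, (3) gives $Q_1z=\nu_1Nz$. Therefore

$$z^TQ_1z=\nu_1z^TNz\ge p\,z^TQz .$$

The Courant–Fischer theorem now gives $\operatorname{rank}S_1\le\#\{i:c_i\ge p\}$. The bound for user 2 is symmetric.

For the last claim we may assume $rp\ge\xi_1$, by symmetry. Then $\nu_1=p(r-\delta)\ge\xi_1-\delta$. If $rp=\xi_1$, clearly $\nu_1\le\xi_1$. If $rp>\xi_1$, then (4) and (1) give $\nu_1\le\#\{i:rc_i>\xi_1\}\le\xi_1$. The bounds on $\nu_2=r-\delta-\nu_1$ follow. ∎

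Now define

$$\theta_i=\min\{1,(\xi_1-i+1)^+\},\qquad n_i=\max\Big\{\frac{c_i}{\xi_1},\frac{1-c_i}{\xi_2}\Big\}.$$

With $\Theta=\operatorname{diag}(\theta_i)$ and $F=X\operatorname{diag}(\sqrt{n_i})$, put

$$S_1^0=F\Theta F^T,\qquad S_2^0=F(I-\Theta)F^T. \tag{7}$$

Thus user 1 takes the first $\xi_1$ columns of $F$ and user 2 takes the rest. At most one column is divided between them.

**Lemma 3.** On a generic channel, for all sufficiently small $\varepsilon\ge0$, the optimal pair $(S_1,S_2)$ is unique, $\operatorname{rank}S_l=s_l$, and $S_l=S_l^0+O(\varepsilon)$.

*Proof.* By (1) and genericity, $\theta_i=1$ if $rc_i>\xi_1$, and $\theta_i=0$ if $rc_i<\xi_1$. At most one index has $rc_i=\xi_1$, and such an index exists exactly when $\xi_1\notin\mathbb Z$. In particular,

$$\#\{i:rc_i\ge\xi_1\}=s_1,\qquad \#\{i:rc_i\le\xi_1\}=s_2 .$$

By (5), $\nu_l=\xi_l+O(\varepsilon)$ and $rp\to\xi_1$. So for small $\varepsilon$, (4) gives $s_l-1<\operatorname{rank}S_l\le s_l$.

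Write $\bar A=X^{-1}AX^{-T}$ and $T_l=\bar N^{-1}\bar S_l$. These matrices are bounded as $\varepsilon\to0$. By (3) and (5),

$$\Lambda T_1=\nu_1\bar S_1,\qquad (I-\Lambda)T_2=\nu_2\bar S_2,\qquad T_1+T_2=I+O(\varepsilon). \tag{8}$$

Let $T=T_1$. The matrix $\Lambda T$ is symmetric, and $(I-\Lambda)(I-T)$ is symmetric up to $O(\varepsilon)$. Hence $T-T^T=O(\varepsilon)$. Together with $c_iT_{ij}=c_jT_{ji}$, this gives $T_{ij}=O(\varepsilon)$ whenever $c_i\ne c_j$.

If $c_j=0$, then row $j$ of $\bar S_1$ vanishes by (8). So column $j$ of $\bar S_1$ vanishes, and so does column $j$ of $T$. If $c_j=1$, the same argument for $T_2$ shows that column $j$ of $T$ is $e_j+O(\varepsilon)$. All other eigenvalues are simple. Hence $T=\operatorname{diag}(\tau_i)+O(\varepsilon)$ with $\tau_i=T_{ii}$, and $\tau_i=\theta_i+O(\varepsilon)$ when $c_i\in\{0,1\}$.

Suppose $0<c_i<1$. The diagonal entries of $\bar S_1$ and $\bar S_2$ are nonnegative, so $0\le\tau_i\le1+O(\varepsilon)$. By (8) and the first part of (3),

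$$\tau_i\frac{c_i}{\xi_1}+(1-\tau_i)\frac{1-c_i}{\xi_2}=\bar N_{ii}+O(\varepsilon)\ge n_i-O(\varepsilon).$$

The two fractions differ unless $rc_i=\xi_1$, and the first is the larger exactly when $rc_i>\xi_1$. So $\tau_i=\theta_i+O(\varepsilon)$ whenever $rc_i\ne\xi_1$. For the one possible remaining index, use $\operatorname{tr}T=\nu_1=\operatorname{tr}\Theta+O(\varepsilon)$. Thus $T=\Theta+O(\varepsilon)$, and (8) gives $S_l=S_l^0+O(\varepsilon)$.

It remains to prove uniqueness. Strict concavity makes $N$ unique, and hence $\nu_l$ too. Let $(S_1',S_2')$ be another optimal pair. The average of the two pairs is optimal and has ranks $s_l$, so $S_l$ and $S_l'$ have the same range. The ranges of $S_1$ and $S_2$ span $\mathbb R^r$, so they meet in dimension $s_1+s_2-r\le1$. Therefore $S_1-S_1'=S_2'-S_2=\alpha uu^T$ for some scalar $\alpha$ and unit vector $u$. The trace identity in (3) forces $\alpha=0$. ∎

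On a generic channel at high power, $\mathcal F$ is therefore the segment $R_1+R_2=C_{\rm sum}$, $R_l\ge R_l^-$, where

$$R_1^-=\frac{r-s_2}{2}\log P+O(1),\qquad R_2^-=\frac{r-s_1}{2}\log P+O(1). \tag{9}$$

Its length, measured in $R_1$, is $\frac12\log P+O(1)$ if $\xi_1\notin\mathbb Z$. It is bounded if $\xi_1\in\mathbb Z$.

### C. Sum capacity achievability with an odd number of receive antennas

The following theorem does not need genericity.

**Theorem 1.** Let $r=2k+1$, and suppose that $\Delta=\frac12-r\,|c_{k+1}-\frac12|$ is positive. Put

$$P_0=\frac r{q_{\min}}\Big(\frac{r+1}{\Delta}\Big)^{2t}\Big(\frac{2r\,q_{\max}}{q_{\min}}\Big)^{k}.$$

For every $P\ge P_0$, each pair with

$$R_1+R_2=C_{\rm sum},\qquad |R_1-R_2|\le\tfrac12\log(P/P_0)$$

is a proper SCS pair.

*Proof.* Fix optimal covariances. The hypothesis gives $\xi_1=rc_{k+1}$ and $\xi_l\ge k+\Delta$ for both users. For $P\ge P_0$, (5) gives $\delta\le\Delta/2$. Also $\varepsilon<q_{\min}/r$, so $S\succ0$ and

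$$q_{\min}/r\le\lambda_i(N)\le2q_{\max}. \tag{10}$$

*Weights.* Let $1\ge\vartheta_1\ge\dots\ge\vartheta_r\ge0$ be the eigenvalues of $S^{-1}S_1$. Choose $w_1=\vartheta_{k+1}$ and $w_2=1-w_1$. Then $w_l$ is the median eigenvalue of $S^{-1}S_l$, so

$$k+(k+1)w_l\ge\operatorname{tr}(S^{-1}S_l)\ge\nu_l\ge k+\Delta/2 .$$

Hence $w_l\ge\Delta/(r+1)$.

*Rotation.* Choose a basis $v_1,\dots,v_r$ in which the form $S$ is the identity and the form $S_1$ is $\operatorname{diag}(\vartheta_i)$. In this basis the form

$$w_2S_1-w_1S_2=S_1-w_1S$$

is diagonal, with entries $\vartheta_i-\vartheta_{k+1}$. It vanishes at $v_{k+1}$. For each $i\le k$ it is nonnegative at $v_i$ and nonpositive at $v_{r+1-i}$, so it vanishes at some nonzero vector in their span.

These $k+1$ null vectors involve disjoint sets of basis vectors. They therefore form a matrix $V$ of rank $k+1$ with

$$w_2V^TS_1V=w_1V^TS_2V .$$

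The matrices $\sqrt{w_2}\,V^TH_1K_1^{1/2}$ and $\sqrt{w_1}\,V^TH_2K_2^{1/2}$ thus differ by an orthogonal factor on the right. So there is an orthogonal $U$ such that the precoders $B_1=K_1^{1/2}$ and $B_2=K_2^{1/2}U$ give $V^TD=0$. Hence $\operatorname{rank}D\le k$.

*Rates.* By the Cauchy–Schwarz inequality,

$$\|D^Tv\|\le\sqrt{w_1}\|G_2^Tv\|+\sqrt{w_2}\|G_1^Tv\|\le(v^TSv)^{1/2}.$$

So $DD^T\preceq S$, and the rank bound gives $\Psi\le\prod_{i\le k}\lambda_i(PN)$. By (2) and (10),

$$\rho_l-\frac{C_{\rm sum}}2=\frac14\log\frac{w_l^{2t}|PN|}{\Psi^2}\ge\frac14\log\frac{P\,w_l^{2t}\prod_{i>k}\lambda_i(N)}{\prod_{i\le k}\lambda_i(N)}\ge\frac14\log\frac P{P_0}.$$

Part 2 of Lemma 1 completes the proof. ∎

**Remark 1.** The window can be written as

$$\frac{r-1}{r+1}<\frac{c_{k+1}}{1-c_{k+1}}<\frac{r+1}{r-1}.$$

For $r=1$ it contains every channel, which explains why no such condition appears in [3]. On a generic channel in the window, (9) shows that $|R_1-R_2|\le\frac12\log P+O(1)$ on $\mathcal F$. Theorem 1 therefore covers all of $\mathcal F$ except two end pieces of bounded length.

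### D. Converse for CFMA-SCS

In this subsection the channel is generic and $2s\le r$. We label the users so that $s_2=s$.

**Lemma 4.** There are $\omega,\mu>0$ with the following property. If feasible covariances satisfy $\|S_l-S_l^0\|\le\omega$ for $l=1,2$, then for all precoders and all nonnegative weights with sum one,

$$\sigma_s(D)\ge\mu,\qquad \sigma_{s_1}(G_1)\ge\mu .$$

If also $\operatorname{rank}S_2=s$, then $\sigma_{r-s}(D)\ge\mu\sqrt{w_2}$.

*Proof.* Let $2g^2$ be the least positive eigenvalue among those of $S_1^0$, $S_2^0$ and $S_1^0+S_2^0$. Fix $w_0\in(0,\frac12)$ with $g\sqrt{1-w_0}>\sqrt{w_0q_{\max}}$, and take $0<\omega<g^2w_0$.

Suppose $w_2\le w_0$. For unit $v$ in the $s$-dimensional range of $S_2^0$, we have $\|G_2^Tv\|\ge g$ and $\|G_1^Tv\|\le\sqrt{q_{\max}}$. Hence

$$\|D^Tv\|\ge g\sqrt{1-w_0}-\sqrt{w_0q_{\max}}>0 .$$

Suppose $w_2>w_0$. The kernel of $S_2^0$ has dimension $r-s\ge s$. For unit $v$ in it, we have $\|G_1^Tv\|\ge g$ and $\|G_2^Tv\|\le\sqrt\omega$. Hence

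$$\|D^Tv\|\ge g\sqrt{w_0}-\sqrt\omega>0 .$$

This proves the first bound. The second follows from $\lambda_{s_1}(S_1)\ge2g^2-\omega$. For the third, every unit $v\in\ker S_2$ satisfies $\|D^Tv\|^2=w_2v^TSv\ge w_2g^2$. ∎

**Theorem 2.** Let the channel be generic.

1. If $2s<r$, then $\Phi^*(P)\ge\mu'\sqrt P$ for some $\mu'>0$ and all large $P$. Hence the SCS does not achieve the sum capacity at any large power.
2. If $2s\le r$, there are constants $\eta,A>0$ such that the following holds for all large $P$. Every SCS pair with $R_1+R_2\ge C_{\rm sum}-\eta$, whatever its covariances, precoders and coefficients, satisfies
$$R_1\le R_1^-+A\qquad\text{or}\qquad R_2\le R_2^-+A .$$

*Proof.* For part 1, put $m=r-2s\ge1$. By Lemmas 3 and 4, optimal covariances at high power give

$$\Psi\ge(\mu^2P)^s(1+\mu^2w_2P)^m\ge(\mu^2P)^{(r+1)/2}\,w_2^{(m+1)/2}.$$

The second step uses $(1+y)^m\ge y^{(m+1)/2}$ for $y\ge0$. Now $t\ge s_1\ge r-s\ge m+1$, so $w_2^{(m+1)/2}\ge(w_1w_2)^{t/2}$. Since $|PN|=O(P^r)$, the claim follows from (2).

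For part 2, Lemma 1 gives

$$\tfrac12\log|\varepsilon I+S|\ge\tfrac12\log|S_1^0+S_2^0|-\eta .$$

The feasible pairs $(S_1,S_2)$ form a compact set. By Lemma 3, $(S_1^0,S_2^0)$ is the unique maximizer at $\varepsilon=0$. So $\|S_l-S_l^0\|\le\omega$ once $\eta$ and $\varepsilon$ are small enough.

If $a_1\ne0$, Lemma 4 gives $\Psi\ge(\mu^2P)^{s_2}$. Then

$$R_1\le\rho_1\le\frac{r-s_2}{2}\log P+O(1).$$

If $a_1=0$, then $D=-G_1$ and $\Psi\ge(\mu^2P)^{s_1}$. Then

$$R_2\le\rho_2\le\frac{r-s_1}{2}\log P+O(1).$$

Comparing with (9) completes the proof. ∎

**Remark 2.** If $2s\le r$ and $\xi_1\notin\mathbb Z$, part 2 shows that all SCS pairs stay a fixed positive distance from the midpoint of $\mathcal F$ as $P\to\infty$.

**Remark 3.** Lemma 4 uses only the quadratic forms $S_l$. It therefore holds, with the same constants and with the indices multiplied by $n$, for precoders that mix $n$ channel uses and satisfy $B_lB_l^T=I_n\otimes K_l$. Theorem 2 holds for these space-time precoders as well, uniformly in $n$.

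### E. Sum capacity achievability with an even number of receive antennas

The remaining case is $r=2k$ and $s=k$. Label the users so that $\xi_1=k+\theta$ with $0\le\theta<1$. Split $F=[F_1\ F_2]$ into two blocks of $k$ columns. For $w\in(0,1)$ with $w\ge\theta$, and for an orthogonal $k\times k$ matrix $U$, put

$$W=\operatorname{diag}(\sqrt{w-\theta},\sqrt w,\dots,\sqrt w),\qquad E=\sqrt{1-w}\,F_1-F_2WU .$$

Define

$$\kappa=\min_{w,U}\ \frac{|E^TE|}{\big(w(1-w)\big)^{t/2}\,|\det F|}. \tag{11}$$

We can write $E=FJ$, where $J^TJ=(1-w)I+U^TW^2U$ has determinant $1-\theta$. Hence $|E^TE|\ge(1-\theta)\prod_{i>k}\sigma_i(F)^2$. This shows that the minimum exists, and that

$$\kappa\ge2^t(1-\theta)\Big(\frac{\sigma_r(F)}{\sigma_1(F)}\Big)^k. \tag{12}$$

**Theorem 3.** On a generic channel with $2s=r$, we have $\lim_{P\to\infty}\Phi^*(P)=\kappa$. Hence the SCS achieves the sum capacity at all large powers if $\kappa<1$, and at no large power if $\kappa>1$.

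*Proof.* We first describe the low-rank mismatch matrices of the limiting problem. Let $G_lG_l^T=S_l^0$ and $w_1=w\in(0,1)$. By (7), the rows of $F^{-1}G_1$ are

$$u_1,\ \dots,\ u_k,\ \sqrt\theta\,u_{k+1},\ 0,\ \dots,\ 0,$$

and the rows of $F^{-1}G_2$ are

$$0,\ \dots,\ 0,\ \sqrt{1-\theta}\,v_1,\ v_2,\ \dots,\ v_k .$$

Here the $u_i$ are orthonormal in $\mathbb R^t$, and so are the $v_i$. If $\theta=0$, terms containing $u_{k+1}$ are omitted. The first $k$ rows of $F^{-1}D$ are $-\sqrt{1-w}\,u_i$, and the others are

$$d=\sqrt{w(1-\theta)}\,v_1-\sqrt{(1-w)\theta}\,u_{k+1},\qquad \sqrt w\,v_2,\ \dots,\ \sqrt w\,v_k .$$

Thus $\operatorname{rank}D\le k$ exactly when $d,v_2,\dots,v_k$ lie in the span of $u_1,\dots,u_k$. In that case $d\perp u_{k+1}$, so

$$\|d\|^2=w(1-\theta)-(1-w)\theta=w-\theta .$$

Also $d\perp v_i$ for $i\ge2$, because both $v_1$ and $u_{k+1}$ are orthogonal to $v_i$. In the basis $u_1,\dots,u_k$, the last $k$ rows therefore form a matrix $WU$. So $w\ge\theta$ and $DD^T=EE^T$.

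Conversely, given $(w,U)$, define $d,v_2,\dots,v_k$ from the rows of $WU$ and solve the displayed equation for $v_1$. The resulting $v_i$ are orthonormal. There is room for the $u_i$ because $t\ge s_1$. So every $(w,U)$ in (11) occurs.

*Upper bound.* Take a minimizer of (11) and the corresponding $G_1^0,G_2^0,D^0$. Write $G_l^0=L_lO_l$, where $L_l$ has $s_l$ independent columns and $O_l$ has orthonormal rows. Choose $Z_l\in\mathbb R^{r\times s_l}$ with $L_l^TZ_l=I$. For the optimal $S_l$ at a large power $P$, put

$$G_l=S_lZ_l(Z_l^TS_lZ_l)^{-1/2}O_l .$$

By Lemma 3, $Z_l^TS_lZ_l=I+O(\varepsilon)$ and $G_l=G_l^0+O(\varepsilon)$. Since $\operatorname{rank}S_l=s_l$, we also have $G_lG_l^T=S_l$.

Thus $D=D^0+O(\varepsilon)$, and $1+P\sigma_i(D)^2=1+O(\varepsilon)$ for $i>k$. Consequently,

$$\Psi=P^k\big(|E^TE|+o(1)\big),\qquad |PN|^{1/2}=P^k\big(|\det F|+o(1)\big).$$

This gives $\limsup\Phi^*\le\kappa$.

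*Lower bound.* Take minimizers along a sequence of powers on which $\Phi^*$ tends to its lower limit, which is finite. By Lemma 4, $\Phi$ is at least a positive constant times

$$(w_1w_2)^{-t/2}\big(1+P\sigma_{k+1}(D)^2\big).$$

So the weights stay away from zero and $\sigma_{k+1}(D)\to0$. Along a subsequence, $(w_1,G_1,G_2)$ converges to a configuration of the kind described in the first step. Since $\Psi\ge P^k\prod_{i\le k}\sigma_i(D)^2$, we obtain $\liminf\Phi^*\ge\kappa$. ∎

**Corollary 1.** For almost every channel with $r\le2t$, the SCS achieves the sum capacity at all large powers if one of the following holds, and at no large power otherwise.

1. $r=2k+1$ and $|c_{k+1}-\frac12|<\frac1{2r}$.
2. $r=2k$, $|\xi_1-k|<1$ and $\kappa<1$.

For odd $r$ this holds on every generic channel.

*Proof.* By Theorems 1–3, it suffices to show that the generic channels with $2s=r$ and $\kappa=1$ form a null set. This set is semialgebraic by the Tarski–Seidenberg theorem [15]. It is therefore enough to show that it has empty interior.

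Let $E$ attain (11). Let $L$ multiply the range of $E$ by $h\in(0,1)$ and fix its orthogonal complement. Replacing $H_l$ by $LH_l$ preserves the $c_i$ and replaces $F$ by $LF$. This multiplies the ratio in (11), at the same $(w,U)$, by $h^{2k}/h^k<1$. Letting $h\to1$ gives arbitrarily close channels with $\kappa<1$. ∎

### F. Case study for CFMA-SCS

For $r=2$ we always have $2s=r$. With $F=[f_1\ f_2]$, formula (11) becomes a minimization in one variable:

$$\kappa=\min_w\frac{(1-w)\|f_1\|^2+(w-\theta)\|f_2\|^2-2\sqrt{(1-w)(w-\theta)}\,|f_1^Tf_2|}{(w(1-w))^{t/2}\,|\det F|}. \tag{13}$$

*1) Single-antenna users.* If $t=1$, then $\theta=0$ and $F=[H_1\ H_2]$. So $\kappa=2\tan(\phi/2)$, where $\phi\in(0,\pi/2]$ is the angle between the two channel lines. The condition $\kappa<1$ is the high-power condition of [1, Corollary 1], with the better choice of sign.

*2) Diagonal $2\times2$ channels.* Here $f_1\perp f_2$. Put $\varrho=\|f_1\|/\|f_2\|$.

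**Corollary 2.** On a generic diagonal channel with $t=r=2$, the SCS achieves the sum capacity at all large powers if $\varrho<\theta$, and at no large power if $\varrho>\theta$.

*Proof.* The ratio in (13) is below one exactly when

$$w-\theta<(1-w)\varrho(w-\varrho).$$

If $\varrho<\theta$, this holds at $w=\theta$. Now let $\varrho>\theta$. For $w<\varrho$, the right side is negative and the left side is not. For $w\ge\varrho$, the right side is at most $w-\varrho<w-\theta$. So the opposite strict inequality always holds, and $\kappa>1$. ∎

**Remark 4.** At the limiting power allocation (7), the sufficient condition of [1, Lemma 2] reads $\varrho<\theta$. Corollary 2 shows that it is necessary, apart from the case of equality, even with arbitrary rotations.

Corollary 2 disagrees with Corollary 2 of the September 2024 version of [1], according to which one strong shared subchannel suffices. The proof of Lemma 3 there replaces a difference of two products by the product of the differences. We do not use that lemma or its corollary.

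## IV. The CFMA parallel coding scheme (PCS)

The PCS gives each nonzero column of $G_l$ its own codebook, with scaling $\beta_i$ for stream $i$. The receiver successively decodes a full-rank family of integer combinations. By [1, Section IV], which rests on [3], [6], stream $i$ achieves the rate

$$\min_j\ \tfrac12\log^+(\beta_i^2/e_j).$$

The minimum is over the combinations that involve stream $i$. The number $e_j$ is the linear minimum mean-square error in estimating the $j$th scaled combination from the channel output and the earlier combinations. As for the SCS, we allow any factorization of $K_l$.

**Theorem 4.** On a generic channel with $\xi_1\notin\mathbb Z$, the PCS with $r+1$ codebooks achieves every point of $\mathcal F$ at all large powers.

*Proof.* By Lemma 3, the ranges of $S_1$ and $S_2$ meet in a line, spanned by a unit vector $u$. Rotate a full-column-rank factor of $S_l$ into the form

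$$G_l=[\alpha_lu\ \ E_l]\in\mathbb R^{r\times s_l}.$$

By (3) and (6), the precoder $B_l=\nu_l^{-1}H_l^TN^{-1}G_l$ satisfies $B_lB_l^T=K_l$ and $H_lB_l=G_l$. The singular values of $G_l$ lie between two positive constants. Hence $|\alpha_l|$ and the distance from $u$ to the range of $E_l$ are bounded below by positive constants.

Decode the streams of $E_1$ one at a time, then two combinations of the two streams along $u$, and then the streams of $E_2$. The errors $e_j$ in the middle step are those of a scalar MAC with signal-to-noise ratios

$$\Gamma_l=P\alpha_l^2\,u^T(I+PE_2E_2^T)^{-1}u .$$

The inverse dominates the projection onto the orthogonal complement of the range of $E_2$. So each $\Gamma_l$ is at least a positive constant times $P$.

By [3, Theorem 3], CFMA covers the whole dominant face of this scalar MAC when $\Gamma_1\Gamma_2\ge1+\Gamma_1+\Gamma_2$. This holds at high power. All the rates depend only on second moments, so the chain rule for Gaussian mutual information shows that the total rate is $C_{\rm sum}$.

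At one end of the scalar face, all streams of user 1 are decoded first, so $R_1=R_1^-$. The PCS therefore covers a segment of $\mathcal F$ that starts at this corner and has length

$$\frac12\log\frac{(1+\Gamma_1)(1+\Gamma_2)}{1+\Gamma_1+\Gamma_2}\ge\frac12\log P-O(1).$$

Exchanging the users gives such a segment at the other corner. By (9), the two segments cover $\mathcal F$ when $P$ is large. ∎

**Remark 5.** On a generic channel, the face is unbounded exactly when $c_j\in(\frac{j-1}r,\frac jr)$ for some $j$. The PCS then covers it at high power, whatever $j$ is. By Theorems 1 and 2, the SCS reaches its midpoint at high power exactly when $j=(r+1)/2$.

## V. Examples

### A. Two fixed channels

Let $t=2$ and $r=3$. Suppose each user has a private receive antenna, and both reach the third antenna through their second transmit antennas, with gains $h_1$ and $h_2$. Then $c_2=h_1^2/(h_1^2+h_2^2)$. The SCS succeeds at high power if $\frac12<h_1^2/h_2^2<2$, and it fails if the ratio lies outside $[\frac12,2]$.

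The example of [1] mentioned in the introduction is

$$H_1=\begin{bmatrix}1.3&1.2\\1.3&1.8\end{bmatrix},\qquad H_2=\begin{bmatrix}1.4&1.2\\1.2&1.9\end{bmatrix}.$$

After exchanging the users, numerical evaluation gives $\theta\approx0.012$, $f_1\approx(0.580,0.052)^T$ and $f_2\approx(1.739,2.233)^T$. Formula (13) then gives $\kappa\approx3.3$. So no other precoder repairs the high-power failure seen in [1].

### B. Gaussian channel matrices

Let the entries of $H_1$ and $H_2$ be i.i.d. standard Gaussian. Let $\pi(t,r)$ be the probability that the SCS achieves the sum capacity at all large powers.

**Corollary 3.**

1. For fixed $r$ and $t\to\infty$, $\pi(t,r)\to1$ if $r$ is odd, and $\pi(t,r)\to0$ if $r$ is even.
2. For $t\ge2$, $\pi(t,3)$ is the probability that a $\mathrm{Beta}(t-1,t-1)$ variable lies in $(\frac13,\frac23)$. For $t=2,3,4$ it equals $\frac13$, $\frac{13}{27}$ and $\frac{47}{81}$.

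*Proof.* By the law of large numbers, $Q_l/t\to I$. So $c_i\to\frac12$, $\xi_1\to r/2$ and $\sigma_r(F)/\sigma_1(F)\to1$ in probability. For odd $r$, the window condition holds with probability tending to one. For even $r$, we have $\theta\to0$, and (12) gives $\kappa>1$ with probability tending to one.

For part 2 we need the law of $c_2$. If $t=2$, the kernel of $[H_1\ H_2]$ is spanned by a uniform unit vector $z\in\mathbb R^4$. The matrix $H_1^TQ^{-1}H_1$ is the leading $2\times2$ block of $I-zz^T$. Hence $c_2=1-z_1^2-z_2^2$, which is uniform on $[0,1]$.

If $t\ge3$, the joint density of the eigenvalues [16, Section 3.3] is proportional to

$$\prod_i\big(c_i(1-c_i)\big)^{(t-4)/2}\prod_{i<j}(c_i-c_j).$$

Fix $c_2=c$ and use the Dixon–Anderson substitution [17, Chapter 4]

$$y_1=\frac{c_1c_3}{c},\qquad y_2=\frac{(1-c_1)(1-c_3)}{1-c}.$$

It maps the region $1>c_1>c>c_3>0$ onto the simplex $y_1,y_2>0$, $y_1+y_2<1$. Moreover,

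$$(c_1-c)(c-c_3)=c(1-c)(1-y_1-y_2),\qquad (c_1-c_3)\,dc_1dc_3=c(1-c)\,dy_1dy_2 .$$

The density of $c_2$ is therefore proportional to $(c(1-c))^{t-2}$. Corollary 1 completes the proof. ∎

## VI. Conclusion

For almost every real two-user MIMO MAC, we have determined whether the serial CFMA scheme with optimal precoders achieves the sum capacity at high power. With an odd number of receive antennas, one eigenvalue decides. With an even number, the balance of the shares and the constant $\kappa$ decide, and the scheme cannot move far from the corners of the face.

The converses apply to the rate expressions of this scheme and not to lattice coding in general. They also assume genericity. This excludes repeated eigenvalues in $(0,1)$, which arise in the real representation of a complex channel. A classification of those channels, and a closed form for $\kappa$ when $r\ge4$, remain open.
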